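# Certifiably Small XOR Circuits: Polynomial-Time Minimization and Proper Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A logical certificate for a neural network is useful only when it is small. We give polynomial-time algorithms (**Ristretto**) that find small exclusive sums of products (ESOPs), that is, XORs of conjunctions of signed literals of any length. Suppose that a function of $B$ bits has an ESOP with $s$ terms.

(i) From any ESOP or ordered decision diagram for the function, we compute an equivalent ESOP with at most $s^{1.71}$ terms.

(ii) From membership queries and $T$ truth-table rows drawn from any distribution, we learn an ESOP with $\mathrm{poly}(s)$ terms and error $O((sB\log T+\log(1/\delta))/T)$. With equivalence queries, all of them ESOPs of size $\mathrm{poly}(s)$, we identify the function exactly.

Thus ESOPs are properly learnable in polynomial time, and decision trees are learnable by two-level circuits. With OR in place of XOR, both minimization and proper learning are intractable unless $\mathsf{NP}=\mathsf{RP}$.

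The proofs rest on two structural theorems. ESOP size is determined up to a fixed power by the number of nonzero partial derivatives, and a large size is always witnessed by polynomially many truth-table rows. Both hold over every field, so they also cover real-valued rule ensembles.

## 1 Introduction

One way to obtain an interpretable network is to learn a circuit and then compile it. Ghoukasian and Kratsios (2026) take this route. Their algorithm, Macchiato, fits an XOR of stages, each of which is an Espresso sum of products (SOP) on at most $K$ coordinates. The result is compiled exactly into a ReLU-MLP.

Their analysis leaves three gaps. Nothing relates the size of the output to that of the smallest correct circuit. A rule may read only $K$ bits, at cost $2^K$. Finally, the main accuracy theorem assumes that every residual, including the target itself, is a junta with separated influences. They also ask when XOR-aggregated circuits are preferable to flat logic minimization, and what should replace them in regression.

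Our **objective** is an algorithm that finds a small XOR of rules whenever one exists. We impose no condition on the length of the rules, their influences, or the input distribution.

We do allow the learner to query the target. When the target is a trained model, a query is one forward pass. Without queries, the problem contains the open problem of learning $\log B$-juntas from random examples.

### 1.1 Main Contributions

**Algorithm 1 (Ristretto – Minimize): logic minimization with a size guarantee.** We show that the least number of terms in an ESOP for $f$ lies between $w(f)$ and $w(f)^{\alpha}$. Here $w(f)$ is a normalized count of nonzero partial derivatives, and
$$\alpha=\log_{3/2}2=1.7095\ldots$$
This exponent is optimal (Theorem 4.1). Estimating $w$ gives a randomized polynomial-time minimizer whose output has at most $s^{1.71}$ terms, independently of $B$ and of the length of the input (Theorem 4.2). The same algorithm compresses tree ensembles with real features and real outputs (Theorem 4.3).

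**Algorithm 2 (Ristretto – Learn): proper learning.** A learner may meet intermediate hypotheses that have no small ESOP. We show how to refute each of them, using polynomially many inputs on which it disagrees with *every* small ESOP (Theorem 4.4). This gives polynomial-time proper learning in the exact and distribution-free PAC models with membership queries (Theorem 4.5). The class includes every XOR, and every real linear combination, of decision trees of arbitrary depth.

### 1.2 Computational motivation for the top connective

Neither result has an analogue for flat SOPs. A tautology has an SOP with one term, and one can decide in polynomial time whether an SOP with boundedly many terms is a tautology. Hence, unless $\mathsf{NP}=\mathsf{RP}$, no efficient SOP minimizer can bound its output by any function of the optimum. Under the same assumption, SOPs are not properly PAC learnable in polynomial time, even with membership queries (Feldman, 2009). In this sense, the XOR at the top of the circuit is what makes the search for a small certificate tractable.

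### 1.3 Related Work

#### 1.3.1 Connections to Logic Minimization

ESOP minimization has exact methods (Hirayama and Nishitani, 2009; Riener et al., 2020) and heuristics (Stergiou et al., 2004). We know of no earlier polynomial-time method whose output is polynomial in the optimum.

The extended truth table and pseudo-Kronecker expressions used below are classical (Davio et al., 1978; Sasao, 1993). So is the three-cofactor counting argument behind the lower bound in Theorem 4.1 (see Nishitani and Shimizu, 1993). Our contribution is the converse bound and its algorithmic form.

#### 1.3.2 Connections to Exact Learning

Schapire and Sellie (1996) properly learn sparse polynomials with queries. This covers XORs of $\log B$-juntas, but not general ESOPs, since a term with $j$ negated literals expands into $2^j$ monomials. General ESOPs are learnable with multiplicity automata as hypotheses (Bergadano et al., 1996; Beimel et al., 2000). We use that learner as a subroutine.

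Decision trees are learnable in polynomial time by depth-three formulas (Bshouty, 1995). Under the uniform distribution, they are learnable by decision trees in almost polynomial time (Blanc et al., 2021). To our knowledge, ours is the first polynomial-time distribution-free learner for them with two-level hypotheses. Our test sets are an efficient form of the certificates of Hegedűs (1995) and Hellerstein et al. (1996).

#### 1.3.3 Other Related Work

Over $\mathbb R$, our size measure is the generalized sparsity of Chattopadhyay et al. (2025a,b). Their restriction trees use the same three operations as our weight, and lose a factor $\log B$ in the logarithm of the size.

Over $\mathbb F_2$, the size is the rank of a $2\times\cdots\times2$ tensor. The reconstruction algorithms of Bhargava et al. (2021) find optimal decompositions in polynomial time when the rank is constant.

The proof of Theorem 4.4 adapts three known ideas:

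- clustering nearby product gates (Karnin and Shpilka, 2009);
- testing a polynomial on pairwise combinations of points in a semilattice (Schapire and Sellie, 1996);
- fingerprints and containers (Kleitman and Winston, 1982).

### Paper Organization

Section 2 fixes notation, Section 3 describes the algorithms, and Section 4 states the guarantees. Section 5 discusses limitations. All proofs are in the appendices.

## 2 Problem Setting and Preliminaries

### 2.1 Learning from Partial Truth Tables and Queries

Fix a field $\mathbb F$ and a target $f:\{0,1\}^B\to\mathbb F$. Running times count field operations at unit cost, so over $\mathbb F_2$ they are ordinary running times. We write $\log$ for $\log_2$.

A *membership query* returns $f(x)$ for a chosen $x$. An *equivalence query* proposes a hypothesis $H$, and either confirms $H=f$ or returns a point where they differ. A *partial truth table* consists of $T$ rows $(X_j,f(X_j))$, with the $X_j$ drawn independently from an unknown distribution $\mu$. The error of $H$ is
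$$\mathcal R_\mu(H)=\Pr_{X\sim\mu}[H(X)\ne f(X)].$$

### 2.2 Representations and Structural Preliminaries

**Definition 2.1 (Terms and size).** A *term* on $n$ variables is a product $t=\prod_i t_i$ with $t_i\in\{1,x_i,1-x_i\}$. The *distance* between two terms is the number of positions at which their factors differ. An *expression* is a sum $\sum_{j\le M}c_jt_j$ of terms with coefficients in $\mathbb F$. We write $\operatorname{size}(g)$ for the least number of terms in an expression for $g$.

Over $\mathbb F_2$, expressions are ESOPs. A sum of $m$ decision trees with $\ell$ leaves each has size at most $m\ell$.

For a chosen variable $x_i$, the *children* of $g$ are
$$g_0=g|_{x_i=0},\qquad g_1=g|_{x_i=1},\qquad g_*=g_1-g_0.$$
Any two of them determine $g$:
$$g=(1-x_i)g_0+x_ig_1=g_0+x_ig_*=g_1-(1-x_i)g_*. \tag{1}$$
Applying (1) recursively in a fixed variable order, with any choice of identity at each node, gives a *pseudo-Kronecker expression*.

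**Definition 2.2 (Extended truth table and weight).** For $a\in\{0,1,*\}^n$, let $\tilde g(a)\in\mathbb F$ be the result of taking the child $a_i$ in every variable $i$. The *weight* of $g$ is
$$w(g)=2^{-n}\,\bigl|\{a:\tilde g(a)\neq0\}\bigr|.$$
For a term $t$, let $\operatorname{Box}(t)=\{a:\tilde t(a)\ne0\}$.

Over $\mathbb F_2$, the entries with one star record the influences of $g$. The weight counts derivatives of all orders.

**Lemma 2.3 (Basic properties).**

(a) Each box is a product of $n$ two-element sets. The boxes of two terms at distance $j$ share $2^{n-j}$ points.

(b) We have $w(g+g')\le w(g)+w(g')$ and $w(cg)\le w(g)$. If $g$ and $g'$ are on disjoint variables, then $w(gg')=w(g)w(g')$.

(c) We have $w(g)=\frac12\bigl(w(g_0)+w(g_1)+w(g_*)\bigr)$.

(d) If $g\ne0$, then $w(g)\ge1$.

### 2.3 Multiplicity Automata

A *matrix product of width $R$* is a function $u^\top A_1(x_1)\cdots A_n(x_n)v$ with $R\times R$ matrices. An ordered binary decision diagram with $R$ nodes is one. An $M$-term expression is one of width $M$ in every variable order, with diagonal matrices. A *multiplicity automaton* uses the same two matrices at every position and is defined on strings of all lengths.

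When the variables are split into two parts, we view a function as a matrix.

**Lemma 2.4 (Bases).** Let $g$ be a matrix product of width $R$. Split its variables into a prefix and a suffix, and let $r$ be the rank of the resulting matrix. In time $\mathrm{poly}(n,R)$ one can find a set $P$ of $r$ prefixes and a set $P'$ of $r$ suffixes such that $g|_{P\times P'}$ is nonsingular.

In particular, one can test whether $g=0$. One can also write any member of the row space in the basis $\{g(p,\cdot)\}_{p\in P}$, using its values on $P'$.

**Theorem 2.5 (Beimel et al., 2000).** There is a deterministic algorithm that exactly learns, from membership and equivalence queries, any function $\{0,1\}^*\to\mathbb F$ computed by a multiplicity automaton of width $r$. Its hypotheses are automata of width at most $r+1$, and it receives at most $r+1$ counterexamples. Its running time is polynomial in $r$ and the length of the longest counterexample.

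## 3 Combinatorial Training

### 3.1 Weight-Guided Minimization

**How Ristretto – Minimize works.** The algorithm expands one variable at a time, always using the identity in (1) that avoids the heaviest child.

> **Algorithm 1: Ristretto – Minimize**
>
> **Input:** an $M$-term expression for $f$, and $\delta\in(0,1)$.
>
> 1. If $f=0$, return the empty expression. Otherwise set $\mathcal L=\{(1,f)\}$. The algorithm maintains $f=\sum_{(p,g)\in\mathcal L}p\,g$.
> 2. For $i=1,\dots,B$:
>    - For each $(p,g)\in\mathcal L$, estimate the weights of the three children of $g$ in $x_i$, as in Appendix A.3. Discard a child with the largest estimate.
>    - Replace $(p,g)$ by the nonzero children among the other two, multiplying $p$ by their factors in (1).
>    - If $|\mathcal L|>M$, return the input expression.
> 3. Return $\sum_{(p,g)\in\mathcal L}p\,g$.

A matrix product $h$ of width $R$ is converted to an expression from the last variable backwards. Let $P_i$ be the basis prefixes of length $i$ from Lemma 2.4. For $p\in P_B$, the function $h(p,\cdot)$ is a constant. For $p\in P_{i-1}$, the lemma supplies coefficients such that
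$$h(p,\cdot)=(1-x_i)\sum_{q\in P_i}\lambda_q\,h(q,\cdot)+x_i\sum_{q\in P_i}\lambda'_q\,h(q,\cdot). \tag{2}$$
Each use of (2) multiplies the number of terms by at most $2R$. Algorithm 1 is then used to reduce it.

### 3.2 Testing Intermediate Hypotheses

The automata proposed during learning need not have small expressions. For example, the indicator of $\sum_ix_i\equiv0\pmod 3$ has width three and exponential weight. Such a hypothesis is certainly wrong, but the learner can proceed only if we find a point where it is wrong.

**Definition 3.1 (Test sets).** A set $W\subseteq\{0,1\}^n$ is an *$(s,b)$-test set* for $g$ if the following implication holds: if some function of size at most $s$ agrees with $g$ on $W$, then $w(g)\le b$.

### 3.3 The Learning Algorithm

**How Ristretto – Learn works.** The algorithm converts each automaton using (2). Whenever an expression becomes too long, it queries a test set. This either gives a counterexample or shows that Algorithm 1 will shorten the expression.

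> **Algorithm 2: Ristretto – Learn**
>
> **Input:** an integer $s\ge\max\{1,\operatorname{size}(f)\}$, $\delta\in(0,1)$, membership queries to $f$, and either equivalence queries or a partial truth table.
>
> 1. Start the learner of Theorem 2.5 on $f$, extended by zero to strings of other lengths.
> 2. Let $h$ be its current hypothesis, restricted to $\{0,1\}^B$. Compute $P_0,\dots,P_B$.
> 3. For $i=B,\dots,0$ and $p\in P_i$, form an expression $E_p$ for $h(p,\cdot)$ as in Section 3.1. While $E_p$ has more than $32s^{21}$ terms:
>    - Build a test set $W$ for $E_p$ by Theorem 4.4, with $\gamma=1/100$ and failure probability $1/4$.
>    - If $f(p,y)\ne h(p,y)$ for some $y\in W$, give $(p,y)$ to the learner and go to Step 2.
>    - Otherwise apply Algorithm 1 to $E_p$, with failure probability $1/4$.
> 4. Let $H$ be the resulting expression for $h$, which is empty if $h=0$. If an equivalence query or the table gives a counterexample to $H$, pass it to the learner and go to Step 2.
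> 5. Return the output of Algorithm 1 on $(H,\delta)$.

## 4 Main Results

### 4.1 Size Guarantees

**Theorem 4.1 (Weight determines size).** For every $f:\{0,1\}^B\to\mathbb F$,
$$w(f)\le\operatorname{size}(f)\le w(f)^{\alpha}.$$
In every variable order, some pseudo-Kronecker expression satisfies the upper bound. Over $\mathbb F_2$, the exponent $\alpha$ cannot be lowered, even at the cost of a factor $\mathrm{poly}(B)$.

*Proof.* See Appendix A.2.

**Theorem 4.2 (Polynomial-time minimization).**

(i) Algorithm 1 runs in time $\mathrm{poly}(B,M,\log(1/\delta))$ and always returns an expression for $f$ with at most $M$ terms. With probability at least $1-\delta$, the output has at most $1.0001\,w(f)^\alpha$ terms, and hence at most $\operatorname{size}(f)^{1.71}$.

(ii) Suppose that $f$ is given as a matrix product of width $R$. With probability at least $1-\delta$, an expression with at most $\operatorname{size}(f)^{1.71}$ terms is found in time $\mathrm{poly}(B,R,\operatorname{size}(f),\log(1/\delta))$.

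*Proof.* See Appendix A.3.

The inputs need not be Boolean. A *rule* on $\mathbb R^B$ is the indicator of a product of intervals. A regression forest or boosted tree ensemble with $M$ leaves in total is a linear combination of $M$ rules.

**Theorem 4.3 (Real features and outputs).** Let $f:\mathbb R^B\to\mathbb R$ be given as a linear combination of $M$ rules, and let $s$ be the least number of rules in any such representation. In time $\mathrm{poly}(B,M,\log(1/\delta))$ one can compute an exact representation of $f$ that, with probability at least $1-\delta$, has at most $s^{1.71}$ rules.

*Proof.* See Appendix A.4.

### 4.2 Large Size Has a Short Witness

**Theorem 4.4 (Polynomial test sets).** Fix $\gamma>0$. Given an $M$-term expression for $h$ on at most $B$ variables and an integer $s\ge1$, a randomized algorithm outputs a set $W$ in time $\mathrm{poly}(B,M,\log(1/\delta))$. With probability at least $1-\delta$, $W$ is an $(s,\,4s^{12}M^\gamma)$-test set for $h$.

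*Proof.* See Appendix B.

One cannot simply compare random entries of $\tilde h$ and $\tilde f$. A typical entry has $\Omega(B)$ stars and so depends on exponentially many values.

The proof first splits the variables at random, which reduces $h$ to functions whose terms all lie near a single term. A second split leaves two cases. In the first, all terms are short, so the relevant entries have few stars. In the second, the function is supported near one point. A rank test then forces its support into a few disjoint subcubes of logarithmic dimension, which can be queried in full.

### 4.3 Learning and Statistical Guarantees

**Theorem 4.5 (Proper learning).** Let $R=s(B+1)+1$. Algorithm 2 runs in expected time polynomial in $B$, $s$, $\log(1/\delta)$ and, if a table is used, $T$. Every hypothesis reaching Step 4 is an expression with at most $32s^{21}$ terms, and so is the output.

(i) **Exact learning.** With equivalence queries, the algorithm asks at most $R+1$ of them and returns an expression equal to $f$. With probability at least $1-\delta$, it has at most $\operatorname{size}(f)^{1.71}$ terms.

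(ii) **Truth-table generalization.** With a table of $T\ge2R$ rows from any distribution $\mu$, the output $H$ agrees with every row. With probability at least $1-\delta$,
$$\mathcal R_\mu(H)\le\frac{2\bigl(R\ln(T+1)+\ln(1/\delta)\bigr)}{T}.$$

*Proof.* See Appendix C.

### 4.4 Certifiably Interpretable Neural Realization

**Corollary 4.6.** Let $H$ be an $M$-term output of either algorithm. Over $\mathbb F_2$, it is computed exactly on $\{0,1\}^B$ by a ReLU-MLP with two hidden layers of width $M$. Over $\mathbb R$, one hidden layer suffices. Each unit in the first layer computes one conjunction.

*Proof.* We use the gate identities of Ghoukasian and Kratsios (2026). A term with literals $z_1,\dots,z_L$ equals $\operatorname{ReLU}(z_1+\dots+z_L-L+1)$. Over $\mathbb R$, take a linear readout. Over $\mathbb F_2$, let $Z$ be the number of satisfied terms. Then
$$Z\bmod2=\operatorname{ReLU}(Z)+2\sum_{k=1}^{M-1}(-1)^k\operatorname{ReLU}(Z-k).\qquad\blacksquare$$

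## 5 Conclusion and Future Work

Whenever a function is a short XOR or sum of rules, a comparably short representation can be found in polynomial time. It can be computed from a given expression or decision diagram, or learned from queries and examples.

Three limitations remain. First, although Algorithm 1 has a running time of low degree, the exponent in Theorem 4.4 is enormous, so Algorithm 2 is not a practical method as it stands. Second, the PAC hypothesis has $O(s^{21})$ terms, compared with $s^{1.71}$ after exact identification. Third, the labels must be noiseless.

It is also open whether any efficient minimizer can beat the exponent $\alpha$. By Theorem 4.1, its analysis would need a lower bound stronger than the weight.

## Appendix A. Proofs of the Size Guarantees

### A.1 Preliminary Lemmas

*Proof of Lemma 2.3.* At $(0,1,*)$, the factors $1$, $x_i$ and $1-x_i$ take the values
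$$(1,1,0),\qquad(0,1,1),\qquad(1,0,-1).$$
Each has exactly one zero, and the three zeros are in different places. The map $g\mapsto\tilde g$ is linear and respects products on disjoint variables. This gives (a) and (b).

Splitting the count according to $a_i$ gives (c). By (1), a nonzero function has at least two nonzero children. So (d) follows from (c) by induction, starting from the fact that a nonzero constant on no variables has weight one. ∎

*Proof of Lemma 2.4.* This is standard (see Raz and Shpilka, 2005). Maintain at most $R$ prefixes of length $i$ whose vectors $u^\top A_1(x_1)\cdots A_i(x_i)$ span those of all prefixes of that length. Extend each by both bits and remove dependencies. Do the same for suffixes. The resulting submatrix has rank $r$, and Gaussian elimination selects $P$ and $P'$. ∎

### A.2 Proof of Theorem 4.1

A term has weight one, so subadditivity gives $w(f)\le\operatorname{size}(f)$.

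For the upper bound, we use
$$u^\alpha+v^\alpha\le(v+u/2)^\alpha\qquad(0\le u\le v). \tag{3}$$
To prove it, note that $\xi\mapsto(1+\xi^\alpha)^{1/\alpha}$ is convex. It equals $1$ at $\xi=0$ and $2^{1/\alpha}=3/2$ at $\xi=1$. It is therefore at most $1+\xi/2$ on $[0,1]$.

We induct on the number of variables, the case of no variables being immediate. Let $u\le v\le z$ be the weights of the children in the first variable. Expand $f$ using the two lightest children. By induction, (3) and Lemma 2.3(c), the number of terms is at most
$$u^\alpha+v^\alpha\le(v+u/2)^\alpha\le\Bigl(\frac{u+v+z}{2}\Bigr)^\alpha=w(f)^\alpha.$$

Over $\mathbb F_2$, at most $(3^B+1)^M\le4^{BM}$ functions have size at most $M$. Hence some $f$ has size at least $2^B/(2B)$. Every $f$ has $w(f)\le(3/2)^B=2^{B/\alpha}$, so no smaller exponent is possible. ∎

### A.3 Proof of Theorem 4.2

**Estimating weights.** Every function $g$ met by Algorithm 1 is an explicit combination of the $M$ input terms with their processed variables deleted. We detect $g=0$ exactly by Lemma 2.4, and then use the estimate zero.

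Otherwise we use the estimator of Karp, Luby and Madras (1989). Choose one of the $M$ terms uniformly, and then a uniform point $a$ of its box. Let $n(a)$ be the number of terms whose boxes contain $a$, and set
$$Y=\frac{M}{n(a)}\,\mathbf 1\{\tilde g(a)\neq0\}.$$
The boxes cover the support of $\tilde g$, so $\mathbb EY=w(g)\ge1$. Also $0\le Y\le M$.

Put $\eta=10^{-5}/B$. The algorithm makes at most $3BM$ estimates, and we take each to be an average of $O(M\eta^{-2}\log(6BM/\delta))$ samples. By the Chernoff bound, with probability at least $1-\delta$ all of them are correct within a factor $1+\eta$. Assume that this happens.

**Size of the output.** Let $u\le v$ be the true weights of the retained children of $g$, and let $z$ be the weight of the discarded child. Then $z\ge v/(1+\eta)^2$, so
$$w(g)\ge\frac{v+u/2}{(1+\eta)^2}.$$
By (3), each variable multiplies $\sum_{(p,g)\in\mathcal L}w(g)^\alpha$ by at most $(1+\eta)^{2\alpha}$. Every summand is at least one. Therefore, at all times,
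$$|\mathcal L|\le(1+\eta)^{2\alpha B}w(f)^\alpha\le1.0001\,w(f)^\alpha.$$
If the algorithm returns its input, then $M<|\mathcal L|$, so the same bound holds.

Let $s=\operatorname{size}(f)$. If $s\ge2$, then $1.0001\,s^\alpha\le s^{1.71}$. If $s\le1$, the bound $s^{1.71}$ follows because the number of terms is an integer. The exactness of the output, the bound $M$ and the running time do not depend on the estimates. This proves (i).

For (ii), apply (2) from the last variable backwards. After each use, run Algorithm 1 with failure probability $\delta/(BR)$. Every function $f(p,\cdot)$ has size at most $s$. So if all calls succeed, each has at most $2Rs^{1.71}$ terms in its input and at most $s^{1.71}$ in its output. ∎

### A.4 Proof of Theorem 4.3

The endpoints in the input cut each axis into $q\le4M+1$ points and open intervals. Choosing a representative of each piece turns $f$ into a function on a finite grid. Every rule restricts to a grid rule or to zero, and every grid rule lifts to a rule. We may therefore work on the grid.

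For a variable with values in $\{1,\dots,q\}$, extend $g$ by zero at $0$ and $q+1$. Define $q+1$ children by
$$g_j=g|_{x_i=j+1}-g|_{x_i=j}\qquad(0\le j\le q).$$
Define $\tilde g$ and $w(g)$ as before, still normalizing by $2^{-n}$.

The indicator of an interval has exactly two nonzero children, so rules have weight one. Also $w(g)=\frac12\sum_jw(g_j)$. For any index $k$, telescoping gives
$$g=\sum_{j<k}\mathbf 1\{j<x_i\le k\}\,g_j-\sum_{j>k}\mathbf 1\{k<x_i\le j\}\,g_j.$$
So any one child can be discarded. It follows that a nonzero function has at least two nonzero children, and hence has weight at least one.

In place of (3), we use
$$\Bigl(\sum_ju_j^\alpha\Bigr)^{1/\alpha}\le\frac12\Bigl(v+\sum_ju_j\Bigr)\qquad(0\le u_j\le v). \tag{4}$$
By convexity, it suffices to check (4) when $\ell$ of the $u_j$ equal $v$ and the rest vanish. It then reads $\ell^{1/\alpha}\le(\ell+1)/2$. Equality holds at $\ell=1$ and $\ell=2$. The left side is concave in $\ell$, so the inequality holds at all other nonnegative integers.

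The argument of Appendix A.3 now applies, with $v$ the largest retained weight. The zero test extends each prefix by $q$ values instead of two. ∎

## Appendix B. Proof of the Test-Set Theorem

If $M\le s$, the empty set is a test set. So assume $1\le s<M$.

Let $\operatorname{Ent}$ be the binary entropy function, and choose a constant $\varepsilon\in(0,1/2)$ with $112\operatorname{Ent}(\varepsilon)\le\gamma$. Set
$$d=\lceil13\log M\rceil,\qquad\rho=\lfloor2\varepsilon d\rfloor,\qquad\kappa=2^{1/\varepsilon},\qquad Q=\sum_{j\le\rho}\binom{2d}{j}.$$
Since $d\le14\log M$,
$$Q^4\le2^{8d\operatorname{Ent}(\varepsilon)}\le M^\gamma,\qquad\kappa^{\rho+1}>2^{2d}\ge M2^d. \tag{5}$$

Below, *efficiently* means in time $\mathrm{poly}(B,M,\log(1/\delta))$ with failure probability at most $\delta$. The construction makes $\mathrm{poly}(M)$ such calls, so we rescale $\delta$ and take a union bound.

### B.1 Splitting the Variables

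**Lemma B.1.** Let $g$ be given by at most $M$ terms, and split its variables into two parts. Let $u_1,\dots,u_r$ and $v_1,\dots,v_r$ be bases of its column and row spaces, given as expressions. From $(s,b)$-test sets $U_j$ for the $u_j$ and $(s,b')$-test sets $V_k$ for the $v_k$, one can construct in polynomial time an $(s,s^2bb')$-test set for $g$.

*Proof.* Take $P$ and $P'$ from Lemma 2.4, and let
$$W=(P\times P')\ \cup\ \bigcup_j(U_j\times P')\ \cup\ \bigcup_k(P\times V_k).$$
Suppose that $f$ has size at most $s$ and agrees with $g$ on $W$. Each term is a matrix of rank one, so agreement on $P\times P'$ gives $r\le s$.

Write $v_k=\sum_{p\in P}\lambda_p\,g(p,\cdot)$. The function $\sum_p\lambda_pf(p,\cdot)$ agrees with $v_k$ on $V_k$. It is a combination of the second parts of the terms of $f$, so it has size at most $s$. Hence $w(v_k)\le b'$. In the same way, $w(u_j)\le b$.

Finally, $g=\sum_{j,k}c_{jk}u_jv_k$ for some coefficients $c_{jk}$. Lemma 2.3(b) gives $w(g)\le r^2bb'$. ∎

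### B.2 Functions with Short Terms

**Lemma B.2.** Let $g$ be given by at most $M$ terms, each with at most $d$ literals. One can efficiently construct an $(s,2s)$-test set for $g$.

*Proof.* Let $n$ be the number of variables. Sample a uniform term, and then a uniform point $a$ of its box. This point has at most $d$ stars. Add to $W$ the at most $2^d$ inputs obtained by filling in the stars; they determine $\tilde g(a)$. Repeat this $\lceil M(ns\ln3+\ln(1/\delta))\rceil$ times.

If $w(g)\le2s$, there is nothing to prove. Otherwise, fix any $s$ terms. More than $2^n$ points of the support of $\tilde g$ lie outside their boxes, so each sample is such a point with probability at least $1/M$.

There are $3^{ns}$ choices of $s$ terms. By a union bound, with probability at least $1-\delta$, every $f$ of size at most $s$ has a sampled point $a$ with $\tilde f(a)=0\neq\tilde g(a)$. Then $f$ and $g$ differ on $W$. ∎

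### B.3 Functions Supported Near One Point

**Lemma B.3.** Let $g$ be given by at most $M$ terms, all within distance $d$ of a given term that contains every variable. One can efficiently construct an $(s,s^2Q^2)$-test set for $g$.

*Proof.* Negating variables preserves size and weight, so assume that the given term is $\prod_i(1-x_i)$. Assume also that $g\neq0$. Identify inputs with subsets of $[n]$.

Each term of $g$ is supported on the subsets of a set of size at most $d$. Let $\Delta$ be the family of all subsets of members of the support of $g$. Then $|\Delta|\le M2^d$, every member of $\Delta$ has at most $d$ elements, and $\Delta$ can be listed in polynomial time. Let $\Phi$ be the number of its members with at most $\rho$ elements.

*Step 1: a rank test.* Put
$$W_1=\{x\cup y:x,y\in\Delta\}.$$
We claim that if some $f$ of size at most $s$ agrees with $g$ on $W_1$, then
$$\Phi\le sQ^2. \tag{6}$$

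Choose pairs $(u_1,y_1),\dots,(u_k,y_k)$ greedily. Take $u_j\in\Delta$ with at most $\rho$ elements that is contained in none of $y_1,\dots,y_{j-1}$. Then take a maximal member $y_j$ of $\Delta$ containing $u_j$. Stop when no choice of $u_j$ remains. Each $y_j$ has at most $Q$ subsets of size at most $\rho$, so $k\ge\Phi/Q$.

Consider the $k\times k$ matrix with entries $g(u_i\cup y_j)$. Maximal members of $\Delta$ lie in the support of $g$, so its diagonal is nonzero. For $i>j$, the set $u_i\cup y_j$ strictly contains $y_j$ and so lies outside $\Delta$. That entry is therefore zero, and the matrix has rank $k$.

Now let $t$ be a term with positive variables $V$ and negated variables $V'$, and consider the matrix with entries $t(u_i\cup y_j)$. It is zero if $|V|>2d$. Otherwise, row $i$ is zero when $u_i$ meets $V'$, and is determined by $u_i\cap V$ when it does not. The matrix thus has at most $Q$ distinct nonzero rows.

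Summing over the terms of $f$ gives $k\le sQ$, which proves (6).

*Step 2: a partition into small subcubes.* For $A\subseteq[n]$, let $N(A)$ be the number of members of $\Delta$ containing $A$. Call $v\notin A$ *light for $A$* if
$$N(A\cup\{v\})<N(A)/\kappa,$$
and *heavy for $A$* otherwise. Since $\sum_{v\notin A}N(A\cup\{v\})\le dN(A)$, every $A\in\Delta$ has at most $\kappa d$ heavy elements.

Given an input $x$, start with $A=\varnothing$. While $x$ contains an element that is light for $A$, add the smallest such element to $A$. Group the inputs into *cells* according to their sequence of additions.

The cells partition the cube, and each cell is a subcube. Indeed, membership in a cell requires exactly that:

- each added element is present;
- every smaller element that was light at that step is absent;
- every element that is light for the final $A$ is absent.

Consider the cell of some $x\in\Delta$, with final set $A$. Then $A\in\Delta$, and
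$$1\le N(A)\le|\Delta|\,\kappa^{-|A|}.$$
By (5), $|A|\le\rho$. Running the procedure on $A$ itself gives the same sequence of additions, so $A$ belongs to this cell. Consequently, at most $\Phi$ cells meet $\Delta$.

The free coordinates of such a cell are heavy for $A$, so the cell has at most $2^{\kappa d}=\mathrm{poly}(M)$ points. Let $W_2$ be the union of the cells that meet $\Delta$. It can be listed in polynomial time.

*Step 3: conclusion.* Suppose that $f$ has size at most $s$ and agrees with $g$ on $W_1\cup W_2$. The cells $C$ that meet $\Delta$ are disjoint and cover the support of $g$, so
$$g=\sum_C\mathbf 1_C\,g=\sum_C\mathbf 1_C\,f.$$
The product of two terms is a term or zero. Hence $w(g)\le\operatorname{size}(g)\le\Phi s\le s^2Q^2$. ∎

### B.4 Clustered Functions

Call an expression *clustered* if it has at most $M$ terms, all within distance $d$ of a given term $t_0$.

**Lemma B.4.** For a clustered expression, one can efficiently construct an $(s,2s^5Q^2)$-test set.

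*Proof.* Split the variables into those absent from $t_0$ and those present in it. Fixing the present variables gives a function to which Lemma B.2 applies. Fixing the absent variables gives a function to which Lemma B.3 applies.

By Lemma 2.4, both spaces have bases consisting of such restrictions. Lemma B.1 then gives the bound $s^2\cdot2s\cdot s^2Q^2$. ∎

**Lemma B.5.** Given $h=\sum_{j\le M}c_jt_j$, one can efficiently find a split $(I,J)$ of the variables, together with bases of the row and column spaces of $h$ that consist of clustered expressions.

*Proof.* Call two terms *far* if their distance exceeds $d$. We first find a split in which every far pair has distance greater than $2\log M$ on each side.

Split the variables uniformly at random. For a pair at distance $D>d$, the distance $X$ on a given side is binomial with parameters $D$ and $1/2$. By Markov's inequality,
$$\Pr[X\le2\log M]\le M^2\,\mathbb E\,2^{-X}=M^2(3/4)^D\le M^{-3}.$$
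By a union bound over pairs and sides, the split fails with probability at most $1/M\le1/2$. We check it and repeat if necessary.

Write $t_j=t_j^It_j^J$. For $a\in\{0,1,*\}^I$, let
$$h_a=\sum_jc_j\,\widetilde{t_j^I}(a)\,t_j^J.$$
This function is a linear combination of rows $h(x,\cdot)$, so it lies in the row space.

Call $a$ *bad* if it lies in $\operatorname{Box}(t_j^I)\cap\operatorname{Box}(t_k^I)$ for some far pair $t_j,t_k$. If $a$ is not bad, then the surviving terms of $h_a$ are pairwise within distance $d$, so $h_a$ is clustered. By Lemma 2.3(a), the number of bad points is at most
$$\binom M2\,2^{|I|}M^{-2}<2^{|I|-1}.$$

Suppose that the clustered functions found so far span a proper subspace $\mathcal V$ of the row space. Choose a linear functional $\varphi$ that vanishes on $\mathcal V$ but not on the whole row space. Then $u(x)=\varphi(h(x,\cdot))$ is a nonzero combination of the $t_j^I$, and $\tilde u(a)=\varphi(h_a)$.

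By Lemma 2.3(d), $\tilde u$ is nonzero at $2^{|I|}$ or more points. At least $2^{|I|-1}$ of these are not bad, and each lies in the box of some $t_j^I$.

Now sample a uniform $j$ and a uniform $a\in\operatorname{Box}(t_j^I)$. With probability at least $1/(2M)$, the point $a$ is not bad and $h_a\notin\mathcal V$. Both conditions can be checked, the second by Lemma 2.4. The rank is at most $M$, so repeated sampling finds a basis efficiently. The column space is treated in the same way. ∎

### B.5 Proof of Theorem 4.4

Apply Lemma B.5 to $h$, and apply Lemma B.4 to each basis function. Lemma B.1 combines the results into a test set for $h$ with bound
$$s^2\,(2s^5Q^2)^2=4s^{12}Q^4\le4s^{12}M^\gamma,$$
where the last step uses (5). ∎

## Appendix C. Proof of Theorem 4.5

**Number of rounds.** A term, extended by zero to strings of other lengths, is computed by an automaton that is a path with $B+1$ states. So the extended target has an automaton of width $s(B+1)$.

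Algorithm 1 never changes the function represented. Hence every point passed to the learner in Step 3 or Step 4 is a true counterexample to its current automaton. By Theorem 2.5, there are at most $R$ such points, and all automata have width at most $R$.

**The inner loop.** When it is formed by (2), $E_p$ has at most $64Rs^{21}$ terms, and this number never increases. Consider an iteration that starts with $M>32s^{21}$ terms. With probability at least $1/2$, neither randomized subroutine fails.

In that case, either a counterexample is found, or $f(p,\cdot)$ agrees with $E_p$ on the test set. Since $f(p,\cdot)$ has size at most $s$, agreement implies $w(E_p)\le4s^{12}M^{1/100}$. By Theorem 4.2, the new expression then has at most
$$1.0001\,\bigl(4s^{12}M^{1/100}\bigr)^{1.71}\le11\,s^{20.52}M^{0.0171}<M/2$$
terms. The last inequality holds because $M^{0.9829}>30\,s^{20.6}$.

The loop therefore ends after $O(\log R)$ iterations in expectation, each of polynomial cost. This proves the bounds on running time and hypothesis size.

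**Exact learning.** The algorithm reaches Step 5 only when $H=f$. Theorem 4.2(i) then gives part (i).

**Generalization.** We use the standard sample-compression argument. Fix the algorithm's random bits. The function $H$ that it outputs is determined by the sequence of table rows used as counterexamples in Step 4. There are at most $(T+1)^R$ sequences of at most $R$ row indices.

Fix one such sequence. The hypothesis it produces, if any, depends only on the indexed rows. It is therefore independent of the other rows, of which there are at least $T-R\ge T/2$. If its error exceeds $\theta$, it agrees with all of them with probability at most $e^{-\theta T/2}$.

The output agrees with every row. So its error exceeds $\theta$ with probability at most $(T+1)^Re^{-\theta T/2}$. Setting this equal to $\delta$ gives part (ii). ∎
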